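\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HFO}{\mathcal{H}_{\mathrm{FO}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dU}{d_{\mathcal{U}}}
\newcommand{\At}{\mathcal{A}(t)}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tmin}{\tau_{c,\min}}
\newcommand{\tmax}{\tau_{c,\max}}
\newcommand{\tcomp}{\tau_{g,\mathrm{comp}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

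\title{\bf A Short Proof and a Correction of the Convergence Bound for Satellite Rendezvous via Hybrid Feedback Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback optimization steers a plant by running an optimization algorithm in its control loop. Chuy, Hale, Sivaramakrishnan, Phillips, and Sanfelice modeled such a controller for satellite rendezvous as a hybrid system, and their main theorem bounds the rendezvous error both at all times and asymptotically. We replace their analysis with one application of the variation of constants formula, which uses nothing about the optimizer except that its iterates are feasible. As in the original proof, the input, the iterate, and the timers start in their constraint sets. The theorem as printed is false for some parameters. We show that its all-time bound holds if and only if the parameters meet two conditions, and the short argument proves the whole theorem, with its printed constants, in every such case. For arbitrary real negative closed-loop eigenvalues, the same argument gives exponential convergence to a ball with corrected, explicit constants. This recovers the printed asymptotic radius when the eigenvalues are fast enough. For sufficiently slow eigenvalues, we construct an example whose asymptotic error exceeds that radius.
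\end{abstract}

\section{Introduction}\label{sec:intro}

In autonomous rendezvous, a chaser satellite must approach a target using disturbed measurements and a slow processor. Feedback optimization~\cite{hauswirth} suits this task because each new input costs only a few iterations of an optimization algorithm. Chuy et al.~\cite{source} apply it to the stabilized Clohessy-Wiltshire (CW) equations and describe the closed loop as a hybrid system~$\HFO$ in the sense of~\cite{gst}. Their main result, \cite[Theorem~2]{source}, states that the chaser converges exponentially to a ball of explicit radius about a moving rendezvous point. Its proof enumerates the jumps of~$\HFO$, invokes a contraction estimate for gradient descent, splits the response over the sampling intervals, and integrates the disturbance by parts.

We show that none of these steps is needed. To bound the error at time~$t$, we freeze the rendezvous point at its time-$t$ value. The frozen point is an equilibrium of the plant for a feasible input, and any two feasible inputs differ by at most the diameter of the input set. Variation of constants then gives the bound.

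The statement in~\cite{source} cannot be proved for all parameters, because it has counterexamples. We therefore prove it for all parameters for which it is true, and we give a corrected statement that covers the others. Throughout, the eigenvalues are real and negative, the disturbance and its derivative are bounded, and the controller states start in their constraint sets. Our contributions are these:
\begin{itemize}
\item We prove a global error bound in a few lines (Theorem~\ref{tm:main}).
\item We deduce \cite[Theorem~2]{source}, with its printed constants, under two conditions that we show are also necessary for it (Theorem~\ref{tm:exact}).
\item We give explicit constants that need neither condition, and we recover the printed asymptotic radius for sufficiently fast eigenvalues (Theorem~\ref{tm:explicit}).
\item We show that the printed radius can fail for sufficiently slow eigenvalues (Proposition~\ref{prop:counter}).
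\end{itemize}

The closest earlier works are~\cite{source}, which contains the only previous argument for this theorem that we know of, and its precursor~\cite{chuy}, which treats constant disturbances and also integrates one sampling interval at a time. For sampled-data feedback optimization, the works~\cite{belgioioso,cothren} prove input-to-state stability when the sampling period is long enough. Their tracking bounds exploit the convergence of the algorithm. Ours, like those of~\cite{source}, contain a term proportional to the diameter of the input set.

The tools we use are classical. The convolution estimate is the textbook proof that a stable linear system is input-to-state stable~\cite[Section~4.9]{khalil}, and freezing a parameter is standard for slowly varying systems~\cite{desoer}. We compute matrix exponentials by Putzer's formula~\cite{putzer}; see~\cite{cheng} for general overshoot estimates under pole placement. What we add is the observation that these tools suffice for~$\HFO$, together with the corrections that they reveal.

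Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:prob} states the bounds in question. Section~\ref{sec:conv} contains the convergence results. Section~\ref{sec:examples} gives examples and counterexamples, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries and Background}\label{sec:prelim}

This section fixes notation and recalls the model of~\cite{source}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|\cdot\|_{\mathcal{A}}$ for the distance to a set~$\mathcal{A}$. The input set $\cU\subset\R^3$ is non-empty, compact, and convex. Its diameter is~$\dU$, and $\Pi_{\cU}$ is the Euclidean projection onto it.

\subsection{Stabilized Clohessy-Wiltshire Equations}

\begin{assumption}\label{as:eig}
The multi-set $\Lambda_{\mathrm{des}}$ of closed-loop eigenvalues consists of real numbers $\lambda_6\le\dots\le\lambda_1<0$.
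\end{assumption}

With $\mu_{\max}(\Lambda_{\mathrm{des}})$ denoting the largest multiplicity in $\Lambda_{\mathrm{des}}$, we abbreviate
\[
a_i:=|\lambda_i|,\qquad \kappa:=\mu_{\max}(\Lambda_{\mathrm{des}})\frac{a_6}{a_1}\ \ge\ \frac{a_2}{a_1}\ \ge\ 1 .
\]
The relative position and velocity $\bx\in\R^6$ of a chaser of mass $m_c>0$ obey
\begin{equation}\label{eq:plant}
\dot{\bx}=A\bx+B(\bu-K\bd),\qquad
A=\begin{bmatrix}0&I_3\\-P&-S\end{bmatrix},\qquad
B=\frac1{m_c}\begin{bmatrix}0\\I_3\end{bmatrix},
\end{equation}
where $P=\diag(a_1a_2,a_3a_4,a_5a_6)$ and $S=\diag(a_1+a_2,a_3+a_4,a_5+a_6)$. Here $A$ and $B$ are the matrices $A_{\mathrm{stab}}$ and $B_{\mathrm{stab}}$ of~\cite{source}, $K$ is the stabilizing gain,\footnote{When $m_c\ne1$, the gain displayed in \cite[Theorem~1]{source} must be multiplied by $m_c$ to produce the prescribed eigenvalues. Our arguments apply to \eqref{eq:plant} with any $K\in\R^{3\times6}$, so they cover both normalizations.} and $\bd$ is the measurement disturbance. We have
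\begin{equation}\label{eq:inverse}
A^{-1}=\begin{bmatrix}-P^{-1}S&-P^{-1}\\I_3&0\end{bmatrix},\qquad
H:=-A^{-1}B=\frac1{m_c}\begin{bmatrix}P^{-1}\\0\end{bmatrix}.
\end{equation}

\begin{assumption}\label{as:d}
The map $\bd:[0,\infty)\to\R^6$ is bounded and differentiable, and $\|\dot{\bd}(t)\|\le\bar d$ for all~$t$.
\end{assumption}

\subsection{Hybrid Model of Feedback Optimization}
Fix symmetric positive definite matrices $Q_{\bu}$ and $Q_{\by}$, a point $\hat{\by}\in\R^6$, and the objective
\[
\Phi(\bu,\by)=\tfrac12\bu^\top Q_{\bu}\bu+\tfrac12(\by-\hat{\by})^\top Q_{\by}(\by-\hat{\by}).
\]
The state of $\HFO$ is $(\bx,\bu,\by_s,\bz,\tau_c,\tau_g,\tau_d)$, where $\by_s$ is an output sample, $\bz$ is the optimization iterate, and the last three entries are timers. Let $0<\tmin\le\tmax$ and $\tcomp>0$. On the flow set
\[
C=\{\tau_c\in[0,\tmax],\ \tau_g\in[0,\tcomp]\},
\]
the state $\bx$ follows \eqref{eq:plant} with $\bd=\bd(\tau_d)$, the timers obey $\dot\tau_c=\dot\tau_g=-1$ and $\dot\tau_d=1$, and $\bu,\by_s,\bz$ are constant. There are two kinds of jumps:
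\begin{align*}
G_1\ (\text{when }\tau_g=0):&\quad \bz^+=\Pi_{\cU}\big[\bz-\gamma\big(Q_{\bu}\bz+H^\top Q_{\by}(\by_s-\hat{\by})\big)\big],\quad \tau_g^+=\tcomp;\\
G_2\ (\text{when }\tau_c=0):&\quad \bu^+=\bz,\quad \by_s^+=H\bu+\bd(\tau_d),\quad \tau_c^+\in[\tmin,\tmax].
\end{align*}
Entries not listed are unchanged. If both timers vanish, either jump may come first. Set
\[
L:=\lambda_{\max}(Q_{\bu}+H^\top Q_{\by}H),\qquad q:=1-2\gamma\lambda_{\min}(Q_{\bu})+\gamma^2L^2 .
\]

\begin{assumption}\label{as:alg}
The integer $\ell\ge1$ satisfies $\ell\tcomp\le\tmin$, and the stepsize satisfies $0<\gamma<2/(\lambda_{\min}(Q_{\bu})+L)$.
\end{assumption}

We include Assumption~\ref{as:alg} only to match~\cite{source}, where $q$ is also taken to lie in $(0,1)$. Our theorems use only that $q\ge0$, which follows from $L\ge\lambda_{\min}(Q_{\bu})$.

A solution $\phi(t,j)$ is indexed by the elapsed time $t$ and the number of jumps $j$. Jumps from $C$ land in $C$, the linear flow can always continue until a timer expires, and an expired timer is reset to at least $\min\{\tmin,\tcomp\}$. Thus maximal solutions exist from every point of $C$, are defined for all $t\ge0$, and jump finitely often in bounded time. In particular, $t+j\to\infty$ is equivalent to $t\to\infty$ along them.

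\section{Problem Statement}\label{sec:prob}

Let $\tilde{\bu}(t)$ minimize $\Phi(\bu,H\bu+\bd(t))$ over $\bu\in\cU$. The rendezvous point and the target set of~\cite{source} are
\begin{gather}
\tilde{\bx}(t):=-A^{-1}B\big(\tilde{\bu}(t)-K\bd(t)\big),\label{eq:xtilde}\\
\At:=\{\tilde{\bx}(t)\}\times\cU\times\R^6\times\cU\times[0,\tmax]\times[0,\tcomp]\times\R.\notag
\end{gather}
The map $\tilde{\bx}$ is bounded because $\cU$ and $\bd$ are.

\begin{definition}[Admissible Solutions]
A maximal solution $\phi$ to $\HFO$ is \emph{admissible} if $\phi(0,0)\in C$, $\tau_d(0,0)=0$, and $\bu(0,0),\bz(0,0)\in\cU$.
\end{definition}

These are the solutions treated in \cite[Theorem~2]{source}. Its statement lists only $\tau_d(0,0)=0$, but the remaining requirements are equivalent to the identity $\|\phi(t,j)\|_{\At}=\|\bx(t,j)-\tilde{\bx}(t)\|$, which is adopted in \cite[Section~6.1]{source} and used in the proof.

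In our notation, that theorem asserts that under Assumptions~\ref{as:eig}--\ref{as:alg} every admissible solution satisfies
\begin{equation}\label{eq:printed}
\begin{split}
\|\phi(t,j)\|_{\At}\le{}&\kappa e^{-a_1t}\|\phi(0,0)\|_{\At}
+\frac{\kappa\dU}{m_ca_1}\big[2-e^{-2a_1\tmax}-e^{-a_1t}\big]\\
&+\frac{\kappa q^{\ell/2}\dU}{m_ca_1}\big[1-e^{a_1(\tmin-t)}\big]
+\frac{\kappa\|A^{-1}\|\|K\|\bar d}{m_ca_1}\big[1+(\kappa a_1t-1)e^{-a_1t}\big]
\end{split}
\end{equation}
for all $(t,j)\in\dom\phi$, and consequently
\begin{equation}\label{eq:printedR}
\limsup_{t+j\to\infty}\|\phi(t,j)\|_{\At}\le R:=\frac{\kappa}{m_ca_1}\Big(\big(2-e^{-2a_1\tmax}+q^{\ell/2}\big)\dU+\|A^{-1}\|\|K\|\bar d\Big).
\end{equation}

\begin{problem}
Determine the parameters for which this assertion is true, and prove it for all of them. Find a convergence bound that is valid for the other parameters as well.
\end{problem}

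\section{Convergence Analysis}\label{sec:conv}

This section proves one error estimate and derives the other bounds from it.

\subsection{Global Convergence}

\begin{theorem}[Global Convergence of $\HFO$]\label{tm:main}
Let Assumptions~\ref{as:eig} and~\ref{as:d} hold, and let $\phi$ be an admissible solution. For all $(t,j)\in\dom\phi$,
\begin{equation}\label{eq:main}
\|\phi(t,j)\|_{\At}\le\|e^{At}\|\,\|\phi(0,0)\|_{\At}+\int_0^t\|e^{As}B\|\big(\dU+\|K\|\bar d\,s\big)\,ds .
\end{equation}
In particular, if $\|e^{As}\|\le Me^{-a_1s}$ for all $s\ge0$, then
\begin{equation}\label{eq:mainM}
\|\phi(t,j)\|_{\At}\le Me^{-a_1t}\|\phi(0,0)\|_{\At}+\frac{M\dU}{m_ca_1}\big[1-e^{-a_1t}\big]
+\frac{M\|K\|\bar d}{m_ca_1^2}\big[1-(1+a_1t)e^{-a_1t}\big].
\end{equation}
\end{theorem}

\begin{proof}
The jump $G_1$ projects $\bz$ onto $\cU$, and $G_2$ copies $\bz$ into $\bu$, so both stay in $\cU$. The timers stay in their ranges. Hence the distance from any value of $\phi$ to $\At$ is the distance from its $\bx$ component to $\tilde{\bx}(t)$. Jumps change neither $\bx$ nor $\tau_d$, so $\bx$ is a continuous function of ordinary time that solves \eqref{eq:plant} with a piecewise constant input in $\cU$.

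Fix $t$, and for $\sigma\in[0,t]$ put $\be(\sigma):=\bx(\sigma)-\tilde{\bx}(t)$. By \eqref{eq:plant} and \eqref{eq:xtilde},
\[
\dot{\be}=A\be+B\bw,\qquad \bw(\sigma):=\bu(\sigma)-\tilde{\bu}(t)-K\big(\bd(\sigma)-\bd(t)\big),
\]
and therefore
\[
\be(t)=e^{At}\be(0)+\int_0^te^{As}B\,\bw(t-s)\,ds .
\]
Since $\bu(\sigma)$ and $\tilde{\bu}(t)$ lie in $\cU$ and $\bd$ is $\bar d$-Lipschitz, we have $\|\bw(t-s)\|\le\dU+\|K\|\bar d\,s$. Taking norms gives \eqref{eq:main}. Inserting $\|e^{As}B\|\le Me^{-a_1s}/m_c$ and integrating gives \eqref{eq:mainM}.
\end{proof}

The proof does not depend on the stepsize, on the number of iterations per sample, or on how $\by_s$ is obtained. It applies unchanged if $G_2$ samples the true output $\bx+\bd$.

\subsection{Recovery of the Original Bound}

It remains to compare \eqref{eq:mainM} with \eqref{eq:printed}. We use the non-decreasing function
\[
g(t):=\dU\Big[1-e^{-2a_1\tmax}+q^{\ell/2}\big(1-e^{a_1(\tmin-t)}\big)\Big].
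\]

\begin{theorem}[Exact Range of the Original Bound]\label{tm:exact}
Fix parameters and a disturbance that satisfy Assumptions~\ref{as:eig}--\ref{as:alg}. Then \eqref{eq:printed} holds along every admissible solution if and only if
\[
\text{(C1)}\quad\|e^{At}\|\le\kappa e^{-a_1t}\ \text{ for all }t\ge0,
\qquad\text{and}\qquad
\text{(C2)}\quad g(0)\ge0 .
\]
Under (C1) alone, every admissible solution satisfies \eqref{eq:printed} for $t\ge\tmin$, and it satisfies \eqref{eq:printedR}.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By (C1), the bound \eqref{eq:mainM} holds with $M=\kappa$. Its first term is that of \eqref{eq:printed}. Its last term is at most that of \eqref{eq:printed}, because $-1/a_1$ is an eigenvalue of $A^{-1}$, so that $1/a_1\le\|A^{-1}\|$, and because
\[
0\le1-(1+a_1t)e^{-a_1t}\le1+(\kappa a_1t-1)e^{-a_1t}.
\]
The two middle terms of \eqref{eq:printed} add up to the middle term of \eqref{eq:mainM} plus $\kappa g(t)/(m_ca_1)$. Thus \eqref{eq:printed} holds whenever $g(t)\ge0$. This is the case for $t\ge\tmin$, and under (C2) it is the case for all $t\ge0$. Letting $t\to\infty$ gives \eqref{eq:printedR}.

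\emph{Necessity.} For an admissible solution with $\bx(0,0)=\tilde{\bx}(0)$, the bound \eqref{eq:printed} at $(0,0)$ reads $0\le\kappa g(0)/(m_ca_1)$, which is (C2). Next, $\bx$ affects neither the jump times nor the other states. So for $\xi\in\R^6$ and $n\ge1$, adding $ne^{At}\xi$ to the $\bx$ component of an admissible solution gives another one. Apply \eqref{eq:printed} to it at a fixed $(t,j)$, divide by $n$, and let $n\to\infty$. The result is $\|e^{At}\xi\|\le\kappa e^{-a_1t}\|\xi\|$, which is (C1).
\end{proof}

This completes the proof of \cite[Theorem~2]{source} for every system for which it is true. The two conditions correspond to two steps in \cite[Appendix~C]{source}. There, (C1) is used for every $\Lambda_{\mathrm{des}}$, and an integral from the second input change up to time $t$ is retained even when $t$ precedes that change.

\subsection{Explicit Constants for All Real Negative Eigenvalues}

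To cover the remaining parameters, we evaluate \eqref{eq:main} directly. With the convention $1/0=\infty$, define
\begin{gather*}
M(t):=1+(1+a_6^2)\min\Big\{t,\frac1{a_2-a_1}\Big\},\qquad
h_1(t):=\int_0^te^{-a_1(t-\sigma)-a_2\sigma}\,d\sigma,\\
b:=\frac1{a_1}+\frac1{a_2},\qquad c_0:=\frac1{a_2}+\frac67,\qquad c_1:=\frac b{a_2}+\frac4{3a_1}.
\end{gather*}

\begin{lemma}[Response of the Stabilized Dynamics]\label{lem:exp}
Under Assumption~\ref{as:eig}, the $(1,4)$ entry of $e^{At}$ is $h_1(t)$, and $\int_0^\infty h_1=1/(a_1a_2)$. Moreover, for $t\ge0$,
\[
\|e^{At}\|\le M(t)e^{-a_1t},\qquad
\int_0^\infty\|e^{As}B\|\,ds\le\frac{c_0}{m_ca_1},\qquad
\int_0^\infty s\|e^{As}B\|\,ds\le\frac{c_1}{m_ca_1}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:exp}.
\end{proof}

\begin{theorem}[Corrected Bound]\label{tm:explicit}
Let Assumptions~\ref{as:eig} and~\ref{as:d} hold, and let $\phi$ be an admissible solution. For all $(t,j)\in\dom\phi$,
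\[
\|\phi(t,j)\|_{\At}\le M(t)e^{-a_1t}\|\phi(0,0)\|_{\At}+r,
\qquad r:=\frac{c_0\dU+c_1\|K\|\bar d}{m_ca_1}.
\]
In particular, $\limsup_{t+j\to\infty}\|\phi(t,j)\|_{\At}\le r$. If $\kappa a_2\ge7$, then $r\le R$, so \eqref{eq:printedR} holds whether or not (C1) does.
\end{theorem}
\begin{proof}
The bound follows by inserting Lemma~\ref{lem:exp} into \eqref{eq:main}, and its first term tends to zero. Now let $\kappa a_2\ge7$. Since $\kappa\ge1$, we have $c_0\le\kappa/7+6\kappa/7=\kappa$. Since $\kappa b\ge(a_2/a_1)b\ge2/a_1$, we have $c_1\le\kappa b/7+2\kappa b/3\le\kappa b$. By \eqref{eq:inverse}, $-b$ is an entry of $A^{-1}$, so $c_1\le\kappa\|A^{-1}\|$. Hence $r\le R$.
\end{proof}

If $a_1<a_2$, then $M(t)$ is bounded and the decay rate is the rate $e^{-a_1t}$ claimed in~\cite{source}. If $a_1=a_2$, then $\|e^{At}\|\ge h_1(t)=te^{-a_1t}$, and the scaling argument in the proof of Theorem~\ref{tm:exact} shows that a factor growing linearly in $t$ cannot be avoided.

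The asymptotic conclusions of Theorems~\ref{tm:exact} and~\ref{tm:explicit} persist if $\bu(0,0)$ or $\bz(0,0)$ lies outside $\cU$. Both lie in $\cU$ after one jump $G_1$ and a subsequent jump $G_2$, and we may restart the clock at that point.

\section{Examples and Counterexamples}\label{sec:examples}

This section shows that (C1) and (C2) can hold, that each can fail, and that the asymptotic bound \eqref{eq:printedR} can fail too.

\subsection{The All-Time Bound}
By Lemma~\ref{lem:exp}, condition (C1) holds if $(\kappa-1)(a_2-a_1)\ge1+a_6^2$. An example is $a_1=1$ and $a_2=\dots=a_6=3$, for which $\kappa=15$. Condition (C1) fails if $\kappa(a_2-a_1)<1$, because $e^{a_1t}h_1(t)\to1/(a_2-a_1)$. In particular, \eqref{eq:printed} is violated by some admissible solution whenever $\lambda_1=\lambda_2$.

Condition (C2) holds if $q\le1$ and $e^{a_1\tmin}\le(1+\sqrt5)/2$, since $y-1\le1-y^{-2}$ for $1\le y\le(1+\sqrt5)/2$. For fixed $a_1$, $\ell$, $q>0$, and $\dU>0$, it fails once $\tmin$ is large enough.

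\subsection{The Asymptotic Bound}

\begin{proposition}[Failure of the Original Radius]\label{prop:counter}
Let Assumption~\ref{as:eig} hold with $\kappa a_2<1/4$, and fix $m_c$ and $K$. The other parameters can be chosen so that Assumptions~\ref{as:d} and~\ref{as:alg} hold, $q\in(0,1)$, and some admissible solution violates \eqref{eq:printedR}.
\end{proposition}

\begin{proof}
Let $\mathbf{v}=(1,0,0)^\top$ and $\eta=1/(m_ca_1a_2)$. By \eqref{eq:inverse}, $\|H\|=\eta$ and $H^\top H\mathbf{v}=\eta^2\mathbf{v}$. Choose
\begin{gather*}
\cU=\{z\mathbf{v}:|z|\le1\},\quad \bd\equiv0,\quad \bar d=0,\quad \hat{\by}=0,\quad Q_{\bu}=I_3,\quad Q_{\by}=2\eta^{-2}I_6,\\
\gamma=\tfrac15,\quad \tmin=\tmax=T,\quad \tcomp=T/\ell,\quad \ell\ge10 .
\end{gather*}
Then $L=3$, $q=24/25$, $\dU=2$, and $\tilde{\bx}\equiv0$, and the assumptions hold. Also,
\begin{equation}\label{eq:Rsmall}
R\le\kappa a_2\big(4+2q^{\ell/2}\big)\eta .
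\end{equation}

If $\by_s=\varepsilon H\mathbf{v}$ with $\varepsilon=\pm1$, then $G_1$ acts on $\bz=z\mathbf{v}$ by
\[
z^+=\Pi_{[-1,1]}\big[z-(z+2\varepsilon)/5\big].
\]
Each such step either moves $z$ toward $-\varepsilon$ by at least $1/5$ or lands on $-\varepsilon$. Hence $z=-\varepsilon$ after $\ell$ steps.

Start from $\bx=0$, $\bu=\bz=\mathbf{v}$, $\by_s=H\mathbf{v}$, and $(\tau_c,\tau_g,\tau_d)=(T,T/\ell,0)$, and apply $G_1$ first whenever both timers vanish. Write $u_k\mathbf{v}$ for the input on $(kT,(k+1)T)$, and set $u_{-1}=1$. The sample held on that interval is $u_{k-1}H\mathbf{v}$, so $u_{k+1}=-u_{k-1}$ by induction. Thus $u_0,u_1,\dots$ repeats the pattern $1,-1,-1,1$.

At each time $t=(4k+1)T$, the input has been equal to $\mathbf{v}$ for at least the last $T$ units of time. By Lemma~\ref{lem:exp} and $h_1\ge0$, the first entry of $\bx$ then satisfies
\begin{equation}\label{eq:xlarge}
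x_1(t)=\frac1{m_c}\int_0^th_1(s)\,\mathbf{v}^\top\bu(t-s)\,ds\ \ge\ \eta-\frac2{m_c}\int_T^\infty h_1(s)\,ds .
\end{equation}
As $\ell,T\to\infty$, the right side of \eqref{eq:xlarge} tends to $\eta$, while that of \eqref{eq:Rsmall} tends to $4\kappa a_2\eta<\eta$. So \eqref{eq:printedR} fails for large $\ell$ and $T$.
\end{proof}

For a numerical instance, take the eigenvalues listed in \cite[Section~7]{source} and sort them as in Assumption~\ref{as:eig}. Then $a_1=a_2=0.0155$ and $\kappa a_2=0.034$. Use the construction above with $\ell=10$ and $T=200$. By \eqref{eq:xlarge}, the asymptotic error is at least $(1-8.2e^{-3.1})\eta>0.63\eta$, whereas \eqref{eq:Rsmall} gives $R<0.21\eta$. The other parameters of this example differ from those simulated in~\cite{source}, so it does not contradict the trajectories reported there.

\section{Conclusion}\label{sec:conclusion}

For admissible solutions, convergence of $\HFO$ to a ball follows from the stability of the plant and the feasibility of the inputs. One convolution estimate proves \cite[Theorem~2]{source} whenever that theorem is true, and it supplies corrected constants otherwise. Taken on its own, the printed radius is valid if (C1) holds or if $\kappa a_2\ge7$, and it can fail if $\kappa a_2<1/4$. We have not decided its validity in the remaining cases, where Theorem~\ref{tm:explicit} provides the radius~$r$. Our bounds hold for every feasible input signal, so they do not measure the benefit of optimization. The oscillation in Proposition~\ref{prop:counter} shows that convergence to the rendezvous point itself requires further hypotheses, even without disturbances.

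\appendix
\section{Proof of Lemma~\ref{lem:exp}}\label{ap:exp}

After a permutation of coordinates, $A$ is block diagonal with blocks
\[
A_{\alpha\beta}=\begin{bmatrix}0&1\\-\alpha\beta&-\alpha-\beta\end{bmatrix},\qquad
(\alpha,\beta)=(a_1,a_2),\ (a_3,a_4),\ (a_5,a_6).
\]
For one such block, let $h(s)=\int_0^se^{-\alpha(s-\sigma)-\beta\sigma}d\sigma$ and $N=A_{\alpha\beta}+\beta I_2=(1,-\alpha)^\top(\beta,1)$. Then $h'=e^{-\beta s}-\alpha h$ and $A_{\alpha\beta}N=-\alpha N$. Differentiating therefore verifies Putzer's formula
\[
e^{A_{\alpha\beta}s}=e^{-\beta s}I_2+h(s)N .
\]
The second column of this matrix is $(h,h')^\top$, which identifies the $(1,4)$ entry of $e^{As}$ as $h_1(s)$. Since $\alpha\ge a_1$ and $\beta\ge a_2$,
\[
0\le h(s)\le h_1(s)\le e^{-a_1s}\min\Big\{s,\frac1{a_2-a_1}\Big\}.
\]
Together with $\|N\|=\sqrt{(1+\alpha^2)(1+\beta^2)}\le1+a_6^2$, this gives $\|e^{As}\|\le M(s)e^{-a_1s}$.

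To bound $h'$, substitute $\sigma=\theta s$ and set $\nu=(1-\theta)\alpha+\theta\beta\ge a_1$. Then
\[
h(s)=\int_0^1se^{-\nu s}\,d\theta,\qquad h'(s)=\int_0^1(1-\nu s)e^{-\nu s}\,d\theta .
\]
Because $1-y\le e^{-y}$ and $(y-1)e^{-y}$ peaks at $y=2$, the function $|1-y|e^{-y}$ lies below the non-increasing function
\[
\psi(y):=\begin{cases}e^{-2y},&0\le y\le1,\\ e^{-2},&1\le y\le2,\\ (y-1)e^{-y},&y\ge2.\end{cases}
\]
Thus $|h'(s)|\le\psi(a_1s)$ for every block. The three columns of $m_ce^{As}B$ have disjoint supports, on which they equal $(h,h')^\top$. Hence
\[
m_c\|e^{As}B\|\le h_1(s)+\psi(a_1s).
\]
The remaining claims follow from the elementary integrals
\begin{align*}
\int_0^\infty h_1(s)\,ds&=\frac1{a_1a_2}, &\int_0^\infty\psi(y)\,dy&=\frac{1+5e^{-2}}2<\frac67,\\
\int_0^\infty s\,h_1(s)\,ds&=\frac b{a_1a_2}, &\int_0^\infty y\,\psi(y)\,dy&=\frac{1+31e^{-2}}4<\frac43 .
\end{align*}
This completes the proof.\qed

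\end{document}
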